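# Limits of Localized Negotiation in Distributed Model Predictive Consensus

Claude

*Autonomous unpublished manuscript*

### Abstract

Keviczky and Johansson proved that linear agents approach consensus if, at every sampling instant, all of them negotiate an optimal consensus point and apply the first step of their plans. We study how far this result extends when negotiations take place in groups that change over time. In general it does not extend. Eight planar agents satisfying all the original assumptions can disagree forever, although every negotiation is exact, any two successive groupings connect the network, and groups stay together arbitrarily long. For inactive constraints, we characterize the finite sets of agent types for which every network has a dwell time that guarantees consensus. The condition always holds for a scalar consensus variable. In that case, and more generally when an explicit matrix attached to each agent is symmetric, the least dwell time that works for all unconstrained plants and network sizes is $(2/\pi^2+o(1))T^2\ln T$ as the prediction horizon $T$ grows.

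## I. Introduction

In model predictive consensus, the point at which the agents meet is a decision variable of their optimal control problem. Keviczky and Johansson [1] combined the negotiation method of [2] with a receding horizon implementation and proved convergence to the set of consensus equilibria. Their scheme involves the whole network in every negotiation, and they close by pointing to parallel, localized alternatives. The most direct alternative lets each group of agents that can currently communicate run the same scheme on its own. For averaging protocols, it is enough that such groups connect the network over time [3], [4]. One might expect the same here, at least if groups last long enough.

Existing results do not decide this question. Later schemes that optimize the consensus equilibrium [5], or penalize disagreement between local targets [6], assume a fixed connected graph. Predictive schemes for changing graphs cover integrator agents [7], or track references produced by a separate consensus protocol [8]. Changing partitions also occur in coalitional predictive control, where fast switching is a recognized danger [9]. The obstruction found below persists under arbitrarily slow switching.

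We show that a negotiating group conserves a weighted average, with a generally nonsymmetric matrix weight $D^i$ for each agent. For inactive constraints, a dwell time exists for every network built from finitely many given types exactly when their weights can be made simultaneously block triangular, with symmetric positive definite diagonal blocks. This condition resembles the symmetrizability of conservation laws [10]. For symmetric weights we find the worst-case dwell time, including its asymptotic constant. To our knowledge, neither result was known. The proofs use numerical radius inequalities [11], [12], paracontractions [13]–[15], and a separation argument of the kind used for time-varying structured uncertainty [16].

Section II states the problem. Section III describes the localized scheme and its conserved quantity. Section IV proves the characterization and the dwell time bounds. Section V gives the explicit example, with constraints, and Section VI concludes.

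## II. Problem Formulation

Consider $N$ agents

$$
x^i_{t+1}=A^ix^i_t+B^iu^i_t,\qquad y^i_t=C^ix^i_t\in\mathbb R^p,
$$

with weights $Q^i,R^i\succ0$ and a common horizon $T\ge2$. We write $|v|_M^2=v^\mathsf TMv$, and omit the index $i$ when discussing one agent.

*Assumption 1:* Each agent is controllable, and every state can be steered to the origin in $T$ steps. For each $\theta\in\mathbb R^p$, the agent has exactly one equilibrium pair $(E^i\theta,u_e^i(\theta))$ with output $\theta$.

As in [1], the cost of reaching $\theta$ from the state $x$ is

$$
q^i(x,\theta)=\min\sum_{k=0}^{T-1}\left(|x_k-E^i\theta|_{Q^i}^2+|u_k-u^i_e(\theta)|^2_{R^i}\right),
\tag{1}
$$

where the minimum is over trajectories with $x_0=x$ and $x_T=E^i\theta$. There are matrices $P^i\succ0$ and $F^i$ such that the optimal cost and the first optimal step satisfy

$$
q^i(x,\theta)=|x-E^i\theta|^2_{P^i},\qquad x_1-E^i\theta=F^i(x-E^i\theta).
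\tag{2}
$$

*Definition 1:* A *schedule* consists of times $0=t_0<t_1<\cdots$ and partitions $\mathcal P_0,\mathcal P_1,\ldots$ of the agents into groups. The partition $\mathcal P_k$ is in force during the *phase* $t_k\le t<t_{k+1}$. The schedule has *dwell time* $\tau$ if every phase has length at least $\tau$. It is *connected* if the pairs of agents that share a group in infinitely many phases form a connected graph.

*Remark 1:* Reference [1] also imposes polyhedral state and input constraints, and restricts $\theta$ to a compact convex set $\Theta$. These are inactive near any consensus equilibrium interior to all of them. Sections III and IV treat the unconstrained problem. Their convergence proofs also give Lyapunov stability, so the convergence results hold locally near such an equilibrium in the constrained problem. Their divergence results make that equilibrium unstable. Section V includes the constraints explicitly.

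## III. Localized Negotiation and Receding Horizon Implementation

At time $t$, each current group $S$ negotiates the exact minimizer $\theta_t$ in

$$
q_S^*(x_t)=\min_\theta\sum_{i\in S}q^i(x^i_t,\theta).
\tag{3}
$$

Its members then apply their first optimal inputs. With a single group, this is the fully converged scheme of [1, Theorem 1].

*Definition 2:* A dwell time $\tau$ is *sufficient* for a network if, for every connected schedule with dwell time $\tau$ and every initial state, there is a $\theta$ such that $x^i_t\to E^i\theta$ for all $i$.

Throughout, $\rho=\cos(\pi/(T+1))$.

*Lemma 1:* Each agent satisfies $|Fv|_P\le|v|_P$ and $v^\mathsf TPFv\le\rho|v|^2_P$ for all $v$. A group that stays together satisfies

$$
q^*_S(x_t)\le4\rho^{2t}q^*_S(x_0).
\tag{4}
$$

*Proof:* Let $\mathcal Z$ be the space of the group's $T$-step state and input sequences that end at the origin, with the inner product given by the cost. It is invariant under the shift $\mathsf S$, which deletes the first stage and appends a zero stage. Let $\mathcal Z_0$ consist of the sequences whose initial state is $(E^i\theta)_{i\in S}$ for some $\theta$.

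The optimal plan $z_t$, written in deviations from the negotiated equilibrium, is the shortest element of its coset modulo $\mathcal Z_0$. Moreover, $z_{t+1}$ and $\mathsf Sz_t$ lie in the same coset. Thus $z_{t+1}=Xz_t$, where $X$ is the compression of $\mathsf S$ to $\mathcal Z\ominus\mathcal Z_0$.

The shift of length $T$ has norm one and numerical radius $\rho$ [11]. Compression increases neither quantity. Berger's inequality $w(X^t)\le w(X)^t$ for the numerical radius [12] gives $\|X^t\|\le2w(X^t)\le2\rho^t$, which proves (4).

For one agent, take $\mathcal Z_0$ instead to be the sequences that start at zero. The compression is then $F$ in the norm $|\cdot|_P$, which proves the other claims. $\square$

In particular, $I-F$ is invertible. Associate with each agent

$$
H=E^\mathsf TPE,\qquad D=E^\mathsf TP(I-F)^{-1}E,\qquad b=D^{-1}E^\mathsf TP(I-F)^{-1}x.
$$

The next lemma shows that $D$ is invertible. An agent at rest at $x=E\theta$ has $b=\theta$.

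*Lemma 2:* We have $D+D^\mathsf T\succeq H\succ0$. A group $S$ that stays together conserves $\sum_{i\in S}D^ib^i$ and converges to the consensus point

$$
\bar b_S=\Big(\sum_{i\in S}D^i\Big)^{-1}\sum_{i\in S}D^ib^i.
\tag{5}
$$

*Proof:* Since $CE=I$, we have $H\succ0$. Choose coordinates with $P=I$, and put $G=(I-F^\mathsf T)^{-1}E$. Then $D=G^\mathsf T(I-F^\mathsf T)G$, and Lemma 1 gives

$$
D+D^\mathsf T-H=G^\mathsf T(I-FF^\mathsf T)G\succeq0,\qquad D+D^\mathsf T\succeq2(1-\rho)G^\mathsf TG.
\tag{6}
$$

By (2), $x_{t+1}-x_t=-(I-F)(x_t-E\theta_t)$. Hence

$$
D(b_{t+1}-b_t)=-E^\mathsf TP(x_t-E\theta_t).
\tag{7}
$$

The right sides sum to zero over $S$ because $\theta_t$ is optimal. By (4), $x^i_t-E^i\theta_t\to0$, and so $b^i_t-\theta_t\to0$. Conservation now gives $\theta_t\to\bar b_S$. $\square$

Let $\mathbf A_{\mathcal P}$ be the closed-loop matrix of the network under the partition $\mathcal P$. By Lemma 2, $\mathbf A^t_{\mathcal P}$ converges to the projection $\Pi_{\mathcal P}$ that places each group at rest at (5).

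## IV. Stability Analysis

Both convergence results use the following version of the paracontraction argument of [13].

*Lemma 3:* Suppose that, for some norm, some $c>0$ and some $r\in\{1,2\}$,

$$
\|\mathbf A^t_{\mathcal P}x\|^r\le\|x\|^r-c\|x-\Pi_{\mathcal P}x\|^r
\tag{8}
$$

for all $\mathcal P$, all $x$ and all $t\ge\tau$. Then $\tau$ is sufficient.

*Proof:* The sequence $x_{t_k}$ is bounded, and $x_{t_k}-\Pi_{\mathcal P_k}x_{t_k}\to0$. Let $x^*$ be a cluster point. On a small ball about $x^*$, the quantity $\|x-\Pi_{\mathcal P}x\|$ is bounded away from zero for each of the finitely many $\mathcal P$ with $\Pi_{\mathcal P}x^*\ne x^*$.

Thus, if $k$ is large and $x_{t_k}$ is in this ball, phase $k$ fixes $x^*$. Applying (8) to $x_{t_k}-x^*$ shows that the distance to $x^*$ does not increase. It follows that $x_{t_k}\to x^*$ and that all late phases fix $x^*$. The powers of each $\mathbf A_{\mathcal P}$ are bounded, so $x_t\to x^*$. Since the schedule is connected, $x^*$ is a consensus equilibrium. $\square$

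### A. Existence of a Sufficient Dwell Time

Fix $m$ agent types satisfying Assumption 1, with matrices $D_1,\ldots,D_m$. A network may contain any number of agents of each type.

*Definition 3:* The types are *compatible* if there are invertible real matrices $L,V$ such that all $LD_aV$ are block upper triangular, with common block sizes and symmetric positive definite diagonal blocks.

We need two preliminary facts. The first is known [14], [15], and we include a short proof.

*Lemma 4:* For a finite family of orthogonal projections on a Euclidean space, there is a constant $C$ such that every sequence $y_0,y_1,\ldots$ obtained by successively applying members of the family satisfies $\sum_k|y_{k+1}-y_k|\le C|y_0|$.

*Proof:* We use induction on the size of the family. Let $C'$ work for all proper subfamilies. After removing the common fixed subspace, each unit vector $u$ is fixed only by a proper subfamily. On a small ball about $u$, every other projection shrinks the norm by a factor of at most some $s<1$. By compactness, finitely many such balls cover the unit sphere, with a common $s$.

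A sequence starting in one of these balls stays there while it uses projections that fix the center. Up to and including the first other projection, its length is at most $(C'+1)|y_0|$. Its norm is then at most $s|y_0|$. Rescaling and repeating gives $C=(C'+1)/(1-s)$. $\square$

*Lemma 5:* Let $W_1,\ldots,W_m$ be invertible real $p\times p$ matrices with sum $I$. At least one of the following holds.

(i) There are a real matrix $Y\ne0$, real square matrices $K_a$ with $\|K_a\|<1$, and $r>1$ such that $\sum_aW_aYK_a=rY$.

(ii) In some basis all $W_a$ are block upper triangular, and left multiplication by one block diagonal matrix makes all their diagonal blocks symmetric positive definite.

*Proof:* Put $W=[W_1\ \cdots\ W_m]$. Consider the convex cone of tuples

$$
\big(WXW^\mathsf T-X_{aa}\big)_{a=1}^m,\qquad X\succeq0,
$$

where $X_{aa}$ are the diagonal $p\times p$ blocks of $X$.

Suppose that some tuple has only positive definite entries. Factor $X=ZZ^\mathsf T$, with block rows $Z_a$, and put $Y=WZ$. Then $YY^\mathsf T\succ Z_aZ_a^\mathsf T$. Consequently $\tilde K_a=Y^\mathsf T(YY^\mathsf T)^{-1}Z_a$ has norm less than one, and $Y\tilde K_a=Z_a$. Taking $K_a=r\tilde K_a$ with $r$ slightly above one gives (i).

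Otherwise, separate the cone from the positive definite tuples. This gives $M_a\succeq0$, not all zero, such that, with $M=\sum_aM_a$,

$$
\sum_a|y_a|^2_{M_a}-\Big|\sum_aW_ay_a\Big|_M^2\ge0\qquad\text{for all }y_1,\ldots,y_m.
$$

This form vanishes when all $y_a$ are equal, so its gradient vanishes there. Hence $M_a=W_a^\mathsf TM=MW_a$.

Since $0\preceq M_a\preceq M$, the proper subspace $\ker M$ is invariant under every $W_a$. On the quotient by $\ker M$, each $MW_a$ is positive semidefinite and invertible, and therefore positive definite. This supplies the last diagonal block. If $\ker M\neq\{0\}$, apply induction on $p$ to the restrictions to $\ker M$. Either alternative for the restrictions gives the same alternative for the $W_a$. $\square$

*Theorem 1:* Consider finitely many unconstrained agent types satisfying Assumption 1.

(a) If the types are compatible, every network built from them has a sufficient dwell time.

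(b) Otherwise, some network built from them has none. More precisely, there is a fixed periodic, connected sequence of partitions such that, for every sufficiently large common phase length, some trajectory diverges exponentially from the consensus set.

*Proof:* (a) Write $x^i=E^ib^i+\xi^i$, and use $(b,\xi)$ as coordinates. The map $\Pi_{\mathcal P}$ sets $\xi$ to zero and acts on $b$ by (5). After changing basis by $V$, we may replace each $D^i$ in (5) by $LD^iV$.

Let $b_l$ collect the $l$-th blocks of all agents. The action of $\Pi_{\mathcal P}$ on $(b_1,b_2,\ldots)$ is block upper triangular. Its diagonal block $\Pi^l_{\mathcal P}$ is an orthogonal projection for the norm $|\cdot|_l$ defined by the $l$-th diagonal blocks of the weights. This norm does not depend on $\mathcal P$.

Put $e_l=|b_l-\Pi^l_{\mathcal P}b_l|_l$. Vectors that are constant on each group are fixed by (5), so the off-diagonal blocks in column $l$ vanish on the range of $\Pi^l_{\mathcal P}$. Therefore

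$$
(\Pi_{\mathcal P}b)_l=\Pi^l_{\mathcal P}b_l+O\Big(\sum_{j>l}e_j\Big).
\tag{9}
$$

Define $\|y\|_l$ as $|y|_l$ plus the supremum of the lengths of all sequences generated from $y$ by the projections $\Pi^l_{\mathcal P}$. By Lemma 4 this is a norm. By construction, $\|\Pi^l_{\mathcal P}b_l\|_l\le\|b_l\|_l-e_l$.

Set $\|x\|=|\xi|+\sum_l\lambda^l\|b_l\|_l$. For large $\lambda$, (9) gives

$$
\|\Pi_{\mathcal P}x\|\le\|x\|-|\xi|-\sum_le_l\le\|x\|-2c\|x-\Pi_{\mathcal P}x\|
$$

with $c>0$ independent of $\mathcal P$. Choose $\tau$ so that $\|\mathbf A_{\mathcal P}^t-\Pi_{\mathcal P}\|\le c$ for all $\mathcal P$ and $t\ge\tau$. The identity

$$
\mathbf A_{\mathcal P}^tx=\Pi_{\mathcal P}x+(\mathbf A_{\mathcal P}^t-\Pi_{\mathcal P})(x-\Pi_{\mathcal P}x)
$$

then yields (8) with $r=1$.

(b) Put $W_a=(\sum_jD_j)^{-1}D_a$. Alternative (ii) of Lemma 5 would make the types compatible, so (i) holds. We first replace the contractions $K_a$ by doubly stochastic matrices, and then by permutations.

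Let $d$ be the size of the $K_a$. On $L^2$ of the standard Gaussian measure on $\mathbb R^d$, define the Mehler operators

$$
(\mathcal G_af)(z)=\mathbb E\,f\big(K_az+(I-K_aK_a^\mathsf T)^{1/2}z'\big),
$$

where $z'$ is standard Gaussian. They preserve positivity, constants and integrals. They map the finite-dimensional Hermite space of degree $j$ into itself, with norm at most $\|K_a\|^j$ [17, Ch. 4], and so they are compact. By (i), $f(z)=Yz$ is an eigenfunction of $\sum_aW_a\otimes\mathcal G_a$ with eigenvalue $r>1$.

Partition $\mathbb R^d$ into $n$ boxes of equal measure using dyadic quantiles, and let $\mathcal E_n$ be the corresponding conditional expectation. Compactness gives $\mathcal E_n\mathcal G_a\mathcal E_n\to\mathcal G_a$ in norm as the partition is refined. On step functions, $\mathcal E_n\mathcal G_a\mathcal E_n$ is a doubly stochastic $n\times n$ matrix $G_a$. Nonzero eigenvalues of compact operators persist under small perturbations. Hence, for some $n$, the matrix $\bar Z=\sum_aW_a\otimes G_a$ has spectral radius greater than one.

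By Birkhoff's theorem, $\bar Z$ is a convex combination of the matrices

$$
(Z_\sigma y)(j)=\sum_aW_a\,y(\sigma_a(j)),\qquad j=1,\ldots,n,
$$

where $\sigma=(\sigma_1,\ldots,\sigma_m)$ is a tuple of permutations. Some finite product of these matrices has spectral radius greater than one. Otherwise $|\operatorname{tr}\bar Z^k|\le np$ for all $k$, whereas $\sum_kw^k\operatorname{tr}\bar Z^k$ has a pole in $|w|<1$.

Now take $n$ numbered groups, each with one agent of each type. Given $\sigma$, let the new group $j$ take its agent of type $a$ from the old group $\sigma_a(j)$. By (5), the limiting consensus points of the groups change by $Z_\sigma$.

Perform the regroupings of the unstable product, and repeat them until every agent is back in its original group. This gives a periodic sequence of partitions whose product of projections has spectral radius greater than one. The product splits over the connected components of the schedule, and we keep an unstable component.

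By continuity, the spectral radius still exceeds one when every $\Pi_{\mathcal P}$ is replaced by $\mathbf A^t_{\mathcal P}$ with $t$ large. Consensus equilibria are fixed, so the unstable eigenvalue survives in the quotient by the consensus subspace. $\square$

*Corollary 1:* Types with $p=1$ are always compatible. For any $p$, two types are compatible if and only if $D_1^{-1}D_2$ has only real eigenvalues.

*Proof:* For $p=1$, Lemma 2 gives $D_a>0$. For two compatible types, the diagonal blocks of $V^{-1}D_1^{-1}D_2V$ are products of two positive definite matrices, and so have real eigenvalues. Conversely, a real eigenvalue of $D_1^{-1}D_2$ equals $v^\mathsf TD_2v/v^\mathsf TD_1v>0$ for its eigenvector $v$. If all eigenvalues are real, triangularize by $V$ and take $L=V^{-1}D_1^{-1}$. $\square$

### B. Length of the Dwell Time

The dwell time in Theorem 1(a) may depend on the network. For symmetric weights, it can be chosen from the horizon alone.

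Let $\tau^*(T,p)$ be the least dwell time that is sufficient for every unconstrained network satisfying Assumption 1 with horizon $T$, output dimension $p$ and symmetric $D^i$. The number of agents and their state dimensions are arbitrary. Symmetry is automatic for $p=1$.

*Theorem 2:* Every $\tau$ with $40\rho^{2\tau}<1-\rho$ is sufficient for all such networks. Moreover, for every $p\geq1$,

$$
\tau^*(T,p)=\Big(\frac2{\pi^2}+o(1)\Big)T^2\ln T\qquad(T\to\infty).
$$

The lower bound already holds for two agents.

*Proof of the upper bound:* Put $g=1/(1-\rho)$. For one agent, let $\theta^\circ$ minimize $q(x,\cdot)$, with minimum $\underline q(x)$. In coordinates with $P=I$, we have $b-\theta=D^{-1}G^\mathsf T(x-E\theta)$. Thus (6) gives $|b-\theta|^2_D\le g\,q(x,\theta)$. Since $H\preceq2D$, it follows that

$$
q(x,\theta)=\underline q+|\theta^\circ-\theta|_H^2\le\underline q+4|b-\theta|_D^2+4|b-\theta^\circ|^2_D\le4|b-\theta|_D^2+(4g+1)\underline q.
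$$

Therefore

$$
\tfrac15\,q(x,\theta)\le|b-\theta|_D^2+g\,\underline q(x)\le2g\,q(x,\theta).
\tag{10}
$$

Use the Euclidean norm $\|x\|^2=\sum_i\big(|b^i|^2_{D^i}+g\,\underline q^i(x^i)\big)$. By (5), every $\Pi_{\mathcal P}$ is orthogonal in this norm. Sum (10) over each group, minimize over $\theta$, and apply (4). The result is

$$
\|\mathbf A^t_{\mathcal P}x-\Pi_{\mathcal P}x\|^2\le40g\rho^{2t}\|x-\Pi_{\mathcal P}x\|^2.
$$

Since $\Pi_{\mathcal P}\mathbf A_{\mathcal P}=\Pi_{\mathcal P}$, this gives (8) with $r=2$. The asymptotic bound follows from $1-\rho\sim\pi^2/(2T^2)$. $\square$

*Proof of the lower bound:* It suffices to treat $p=1$, since each agent can be replaced by $p$ decoupled copies. We build two agents whose joint motion has a mode that decays almost as slowly as (4) allows and that amplifies their disagreement by a factor of order $T$.

*Step 1: Reduction to a generating function.* Put $\varphi_i(w)=(E^i)^\mathsf TP^i(I-wF^i)^{-1}E^i$, so that $\varphi_i(1)=D^i$. Start the agents at rest with $y^1_0-y^2_0=1$, keep them in one group, and let $\delta_t=b^1_t-b^2_t$.

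By (2), the generating function of $(E^i)^\mathsf TP^i(x^i_t-E^i\theta_t)$ is

$$
\varphi_i(w)\Big(y^i_0-(1-w)\sum_t\theta_tw^t\Big).
$$

These two functions sum to zero, so the first equals $f=\varphi_1\varphi_2/(\varphi_1+\varphi_2)$. By (7),

$$
\hat\delta(w):=\sum_{t\ge0}\delta_tw^t=\frac{1-wf(w)/f(1)}{1-w}.
\tag{11}
$$

Consider $t$ steps together followed by an infinitely long phase apart. This maps rest states to rest states and multiplies $y^1-y^2$ by $\delta_t$. If $|\delta_t|>1$, the map remains unstable when the second phase is long but finite. Hence $|\delta_t|>1$ implies $\tau^*(T,1)>t$.

*Step 2: Two families of agents.* For a finitely supported sequence $\eta$ of real vectors, put

$$
r_k(\eta)=\sum_j\langle\eta_j,\eta_{j+k}\rangle,\qquad\Psi_\eta(w)=\sum_{k\ge0}r_k(\eta)w^k,\qquad c_\eta=\Psi_\eta-\tfrac12r_0(\eta).
$$

Then $\operatorname{Re}c_\eta(e^{\mathrm i\omega})=\frac12|\sum_j\eta_je^{\mathrm ij\omega}|^2$.

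Let $\eta\neq0$ be supported in $\{0,\ldots,n-1\}$ with $n\le T$, and put $\zeta_j=\eta_j-\eta_{j-1}$. Consider the agent with state $(s_t,\ldots,s_{t+n-1})$, output $s_t$, and freely chosen next entry $s_{t+n}$. In deviations from $\theta$, let its stage cost be

$$
\Big|\sum_{j=0}^n\zeta_js_{t+j}\Big|^2+\varepsilon_0\sum_{j=0}^ns_{t+j}^2.
$$

For $\varepsilon_0>0$, completing the square in $s_{t+n}$ defines an input for which this cost has the form (1), with $Q,R\succ0$. Assumption 1 holds with $E=(1,\ldots,1)^\mathsf T$. We compute $\varphi$ at $\varepsilon_0=0$ in two cases.

If $n=T$, the only feasible plan sets all new entries to zero. The vectors $\sum_j\zeta_js_{t+j}$ along the plan from $F^kE$ are $\eta_{n-1-k-t}$. Thus

$$
\varphi=\Psi_\eta.
\tag{12}
$$

If $n=T-1$, only $s_n$ is free, and optimality reads $\sum_{k=0}^nr_k(\zeta)s_{n-k}=0$. Write $r_k=r_k(\eta)$, and set

$$
\kappa=r_0-r_1=\tfrac12r_0(\zeta),\qquad a(w)=\sum_{k\ge0}(r_{k-1}-r_k)w^k.
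$$

The identity $r_k(\zeta)=2r_k-r_{k-1}-r_{k+1}$ gives $w\Psi_\zeta=(1-w)a+\kappa$. Also, $a(1)=r_1$.

An optimal plan is orthogonal to variations of $s_n$. To compute $E^\mathsf TPx$, we may therefore pair the optimal plan from $x$ with the plan from $E$ that has $s_n=0$. This gives

$$
E^\mathsf TPx=\sum_{k=0}^n(r_{k-1}-r_k)s_{n-k}.
$$

Along $x_t=F^tE$, optimality gives $\sum_{t\geq0}(1-s_{n+t})w^t=\kappa/((1-w)\Psi_\zeta)$. Consequently

$$
\varphi=\frac{r_1-\kappa a/\Psi_\zeta}{1-w}=\frac{r_0}{1-w}-\frac{\kappa\,c_\zeta}{(1-w)^2\Psi_\zeta}.
\tag{13}
$$

In both cases $P$ and $F$ are continuous at $\varepsilon_0=0$. At this limit $\varphi(0)>0$, and $\det(I-F)$ equals $1$ or $1/2$, respectively. So $\varphi(1)$ is continuous as well, and is at least $\varphi(0)/2$ by Lemma 2. An inequality $|\delta_t|>1$ obtained from (11)–(13) therefore persists for small $\varepsilon_0>0$.

*Step 3: A slowly decaying mode.* Fix $\gamma\in(\pi^2/2,\pi^2)$. The infimum of $\|\chi'\|_2^2$ over real $\chi\in C_c^\infty(0,1)$ with $\|\chi\|_2=1$ is $\pi^2$. Choose such a $\chi$ and an $\varepsilon>0$ for which

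$$
\gamma<\Lambda:=\|\chi'\|_2^2+\varepsilon^2<2\gamma.
$$

For large $\Omega$, define

$$
h_\pm(t)=\chi(t)\cos((\Omega\pm\varepsilon)t),\qquad\eta_\pm=(h_\pm''+\Omega^2h_\pm)/\Omega,\qquad\psi_\pm=\eta_\pm'/\Omega.
$$

Let $d\mu_\pm=|\hat\psi_\pm(\nu)|^2d\nu/2\pi$, where the hat here denotes the Fourier transform. We have $|\hat\psi_\pm|^2=\Omega^{-4}\nu^2(\Omega^2-\nu^2)^2|\hat h_\pm|^2$. This function is even and vanishes to second order at $\Omega$. At $\nu=\Omega+\xi$, it tends to $\xi^2|\hat\chi(\xi\mp\varepsilon)|^2$ as $\Omega\to\infty$. The rapid decay of $\hat\chi$ gives

$$
\|\eta_\pm\|_2^2,\ \|\psi_\pm\|_2^2\to2\Lambda,\qquad J_\pm:=\int\frac{d\mu_\pm}{\Omega-\nu}\to\mp\varepsilon,\qquad m_\pm:=\int\frac{d\mu_\pm}{(\Omega-\nu)^2}\to1.
\tag{14}
$$

For fixed $\Omega$, discretize by

$$
\eta^\pm_k=\frac{T^{3/2}}\Omega\Big[h_\pm\big(\tfrac{k+1}T\big)-2\cos\big(\tfrac\Omega T\big)h_\pm\big(\tfrac kT\big)+h_\pm\big(\tfrac{k-1}T\big)\Big],\qquad v^\pm_k=\frac T\Omega(\eta_k^\pm-\eta^\pm_{k-1}).
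$$

For large $T$, these sequences are supported in $\{0,\ldots,T-2\}$. Uniformly in $k$, we have $\sqrt T\eta^\pm_k=\eta_\pm(k/T)+o(1)$ and $\sqrt Tv_k^\pm=\psi_\pm(k/T)+o(1)$.

Write $c_\pm=c_{v^\pm}$. By Riemann sums, $T^{-1}c_\pm(e^{s/T})$ converges locally uniformly to the entire function

$$
C_\pm(s)=\int_0^1e^{st}\int\psi_\pm(u)\psi_\pm(u+t)\,du\,dt.
$$

For $\operatorname{Re}s<0$ this equals $\int d\mu_\pm/(\mathrm i\nu-s)$. Hence $C_\pm(\mathrm i\Omega)=\mathrm iJ_\pm$ and $C'_\pm(\mathrm i\Omega)=-m_\pm$. With $w_0=\exp(\mathrm i\Omega/T+\gamma/T^2)$, we obtain

$$
c_\pm(e^{\mathrm i\Omega/T})=\mathrm iT(J_\pm+o(1)),\qquad c_\pm(w_0)=c_\pm(e^{\mathrm i\Omega/T})-\gamma m_\pm+o(1).
\tag{15}
$$

The numbers $c_\pm(e^{\mathrm i\Omega/T})$ are purely imaginary, because $\sum_kv_k^\pm e^{\mathrm ik\Omega/T}=0$ exactly. Their imaginary parts have opposite signs. Choose $\vartheta\in(0,1)$ so that $\vartheta c_++(1-\vartheta)c_-$ vanishes at $e^{\mathrm i\Omega/T}$. Let $\varphi_2$ be given by (13) with $\eta=(\sqrt\vartheta\,\eta^+,\sqrt{1-\vartheta}\,\eta^-)$.

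Write $\approx$ for equality in the limit $T\to\infty$ followed by $\Omega\to\infty$. By (14) and (15),

$$
r_0\approx2\Lambda,\qquad(T/\Omega)^2\kappa\approx\Lambda,\qquad(T/\Omega)^2c_\zeta(w_0)\approx-\gamma.
$$

Also, $1/(1-w_0)=\mathrm iT/\Omega+\frac12-\gamma/\Omega^2+O(1/T)$ for fixed $\Omega$. Using $\Psi_\zeta=\kappa+c_\zeta$, we find

$$
\begin{aligned}
\operatorname{Re}\varphi_2(w_0)&\approx\frac{\Lambda(\Lambda-2\gamma)}{\Lambda-\gamma}<0,&\quad\frac\Omega T\operatorname{Im}\varphi_2(w_0)&\approx2\Lambda,\\
\operatorname{Re}\Psi_{v^+}(w_0)&\approx\Lambda-\gamma,&\frac1T\operatorname{Im}\Psi_{v^+}(w_0)&\approx-\varepsilon.
\end{aligned}
$$

Define real numbers $\alpha,\beta$ by requiring that $\varphi_1=\alpha\Psi_{v^+}+\beta$ satisfy

$$
\varphi_1(w_0)+\varphi_2(w_0)=0.
\tag{16}
$$

Then $\Omega\alpha\approx2\Lambda/\varepsilon$ and $\beta\approx\Lambda(2\gamma-\Lambda)/(\Lambda-\gamma)$.

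Now fix $\Omega$ so large that $\alpha$, $\beta$ and $T^2\Psi_\zeta(w_0)$ have positive limits as $T\to\infty$. The function $\varphi_1$ has the form (12): use one component $\sqrt\alpha\,v^+$ and another whose only nonzero entry is $\sqrt\beta$. Since $\sum_kv^+_k=0$,

$$
0<f(1)\le\varphi_1(1)=\tfrac12\alpha r_0(v^+)+\beta=O(1).
$$

*Step 4: Amplitude of the mode.* From now on, constants are independent of $T$. Let $\|\cdot\|_1$ be the sum of the absolute values of a polynomial's coefficients. By (11) and (13), $\hat\delta=\Gamma/\Delta$ for the polynomials

$$
\Delta=\Psi_\zeta(\varphi_1+\varphi_2),\qquad\Gamma=\frac{\Delta-w\Psi_\zeta\varphi_1\varphi_2/f(1)}{1-w},
$$

both of degree at most $2T$. By (16), $\Delta(w_0)=0$. Step 3 gives

$$
|\Gamma(w_0)|=\frac{|w_0\Psi_\zeta(w_0)|\,|\varphi_2(w_0)|^2}{f(1)\,|1-w_0|}\ge cT
\tag{17}
$$

for some $c>0$.

We have $\kappa=O(T^{-2})$, $\|\Psi_\zeta\|_1=O(1/T)$ and $\|a\|_1+\|\varphi_1\|_1=O(T)$. Exact division of a polynomial of degree at most $2T$ by $1-w$ or $w-w_0$ increases its norm by a factor $O(T)$. The first form of (13) therefore gives $\|\Delta\|_1=O(1)$, and

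$$
\Delta=(w-w_0)\Delta'(w_0)+(w-w_0)^2\Delta_2,\qquad\|\Delta_2\|_1=O(T^2).
$$

The coefficient bounds also give $\varphi_1'(w_0)=O(T^2)$ and $\Psi_\zeta'(w_0)=O(1)$. Differentiating the second form of (13) then gives $\varphi_2'(w_0)=O(T^2)$. Hence

$$
\Delta'(w_0)=\Psi_\zeta(w_0)(\varphi_1'+\varphi_2')(w_0)=O(1).
$$

Put $U(w)=\sum_{j=0}^{T^2-1}(w/w_0)^j$, and define

$$
\Phi=\frac{U\Delta}{w-w_0}=\Delta'(w_0)U+w_0\big((w/w_0)^{T^2}-1\big)\Delta_2.
$$

This polynomial has degree at most $2T^2$, and $\|\Phi\|_1=O(T^2)$. For $t\ge2T^2$, the coefficient of $w^t$ in $\Phi\hat\delta=U\Gamma/(w-w_0)$ is exactly $-T^2\Gamma(w_0)w_0^{-t-1}$. By (17), for some $c'>0$,

$$
\max_{t-2T^2\le s\le t}|\delta_s|\ge c'Te^{-\gamma t/T^2}.
$$

Take $t=\lfloor\gamma^{-1}T^2(\ln T-C)\rfloor$ with a large constant $C$. Then $|\delta_s|>1$ for some $s\ge\gamma^{-1}T^2\ln T-O(T^2)$. Apply Step 1, and let $\gamma$ decrease to $\pi^2/2$. $\square$

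*Remark 2:* Both obstructions are caused by the receding horizon. Suppose instead that each group executes its first plan in open loop, as in [2], and then waits. A phase of length at least $T$ then acts as an orthogonal projection for $\sum_i|x^i|^2_{P^i}$. The argument of Lemma 3 gives consensus under every connected schedule with dwell time $T$, for all unconstrained agents satisfying Assumption 1.

## V. Example of a Planar Rendezvous That Never Ends

Identify $\mathbb R^2$ with $\mathbb C$. Take four agents of each of the two types

$$
x_{t+1}=\pm\mathrm i\,x_t+u_t,\qquad y_t=x_t,\qquad Q=q_0I,\quad R=I,\quad T=2.
\tag{18}
$$

Constrain states and inputs to $[-5,5]^2$, and let $\Theta$ be the closed unit disc. Start one pair, with one agent of each type, at each point $\mathrm i^j/2$, $j=0,1,2,3$.

*Proposition 1:* Let $0<q_0\le\sqrt2-1$. These agents satisfy the assumptions of [1, Theorem 1]. There is a sequence of pairings, any two consecutive members of which form a cycle through all eight agents, with the following property. For every choice of phase lengths, at every time, some two outputs are at distance at least $1/3$.

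*Proof:* Put $s=1/(2+q_0)\in[\sqrt2-1,1/2)$. Solving (1) gives $F=\pm\mathrm is$ and the same scalar $P$ for both types. For $|x|,|\theta|\le1$, the optimal plan has states of modulus at most $2$ and inputs of modulus at most $3$. Thus every point of $\Theta$ is reachable without saturation. The equilibria are unique and interior to the state and input constraints, and the agents are controllable with positive definite weights.

A pair with its plus agent at $x$ and its minus agent at $x'$ negotiates the midpoint. By (2), both move in one step to

$$
\frac{x+x'}2+\mathrm is\,\frac{x-x'}2.
\tag{19}
$$

They remain there until the phase ends, so the phase length is irrelevant.

Suppose the four pairs occupy the vertices of a square centered at the origin. Match each plus agent with the minus agent at the next vertex counterclockwise. By (19), the square rotates by $\pi/4$, and its circumradius is multiplied by $(1+s)/\sqrt2\ge1$. Matching clockwise instead gives a square with factor $(1-s)/\sqrt2<1$. In either case, the old and new pairings form an eight-cycle.

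Match counterclockwise when the circumradius is at most $1/2$, and clockwise otherwise. It then stays in $[0.17,0.54]$. No constraint becomes active, and opposite vertices are always at least $0.34$ apart. $\square$

For $q_0=\sqrt2-1$, the pairings are periodic, and the square rotates forever without changing size.

*Remark 3:* The large rotation in (18) only keeps the example small. Replace $\pm\mathrm i$ by $e^{\pm\mathrm i\phi}$ with $0<\phi<\pi$. Then $D_1^{-1}D_2$ is multiplication by the nonreal number $(1-se^{\mathrm i\phi})/(1-se^{-\mathrm i\phi})$. By Theorem 1 and Corollary 1, some unconstrained network of these agents has no sufficient dwell time. Failure thus occurs for arbitrarily small perturbations of identical planar integrators.

## VI. Conclusions

The convergence theorem of [1] does not extend in general to changing groups, even with exact negotiation and arbitrarily slow switching. For inactive constraints, compatibility of the weights $D_a$ is exactly the condition under which every network of the given types has a sufficient dwell time. For symmetric weights, including all scalar consensus problems, the worst-case dwell time is asymptotic to $(2/\pi^2)T^2\ln T$. Convergence under changing groups when constraints become active is not covered by these results.
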